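\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\dom}{\mathsf{dom}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}

\begin{document}

\title{A Primal-Dual Method With ``Slice Averaging'' for Strongly Convex Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
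For minimizing $f(\A x)+h(x)$, with $f$ smooth and $h$ strongly convex, the generalized Frank-Wolfe method of Zhao and Zhu reduces the duality gap by a factor $\varepsilon$ in $O(\kappa\ln(1/\varepsilon))$ iterations, where $\kappa$ is the condition number. Accelerated methods replace $\kappa$ by $\sqrt\kappa$. Under the same assumptions, and for arbitrary norms, we show that $O((1+k+\sqrt{\kappa_k})\ln(1/\varepsilon)+k\ln(2+\kappa))$ gradient evaluations suffice, where $\kappa_k$ is the condition number that remains once the $k$ worst directions of $\A$ are removed. In Euclidean spaces, the best choice of $k$ gives the optimal order of the linear rate for every fixed operator $\A$. We also give a Euclidean variant that uses one gradient and one generalized linear optimization per iteration. Finally, we prove a global $O(1/t)$ rate, with explicit constants and exponential tails, for logistic fictitious play.
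\end{abstract}

\section{Introduction}

Let $\X$ and $\U$ be finite-dimensional real normed spaces. The problem of interest in this work is
\begin{equation}
p^*:={\min}_{x\in\X}\;[p(x):=f(\A x)+h(x)]. \tag{P}\label{eq:P}
\end{equation}
Here $\A:\X\to\U$ is linear, $f:\U\to\R$ is convex with an $L$-Lipschitz gradient, and $h:\X\to\R\cup\{+\infty\}$ is proper, closed and $\mu$-strongly convex. The condition number is $\kappa:=L\norm{\A}^2/\mu$. The function $f$ is accessed through \emph{gradient evaluations}, each of which returns $f(u)$ and $\nabla f(u)$ at one point. The function $h$ is thought of as simple, the basic operation on it being the generalized linear optimization
\begin{equation}
{\min}_{x\in\X}\;\ip{c}{x}+h(x). \tag{GLO}\label{eq:GLO}
\end{equation}
With $f^*$ and $h^*$ the Fenchel conjugates, the Lagrangian and the duality gap are
\[
\calL(x,y):=h(x)+\ip{y}{\A x}-f^*(y),\qquad \Delta(x,y):=p(x)+f^*(y)+h^*(-\A^*y).
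\]
We ask how fast $\Delta$ can be reduced from its initial value $\Delta_0:=\Delta(x^0,y^0)$.

\subsection{Review of Computational Guarantees for (P)}

Zhao and Zhu~\cite{ZZ} introduced the generalized Frank-Wolfe method with dual averaging,
\begin{equation}
x^{t+1}=(1-\alpha)x^t+\alpha\nabla h^*(-\A^*y^t),\qquad y^{t+1}=(1-\alpha)y^t+\alpha\nabla f(\A x^t). \label{eq:ZZ}
\end{equation}
Their main theorem~\cite[Theorem~3.1]{ZZ} gives, for $\kappa>1/2$ and $\alpha=1/(2\kappa)$,
\begin{equation}
\Delta(x^t,y^t)\le\big(1-1/(4\kappa)\big)^t\Delta_0. \label{eq:ZZrate}
\end{equation}
Burns and Liang~\cite{BL} sharpened the ratio to $\kappa/(1+\kappa)$, and obtained a ratio of about $1-1/\sqrt\kappa$ by adding a third average. The order $\sqrt\kappa$ had been reached earlier by other primal-dual methods~\cite{CP,LZ}. In Hilbert spaces, with proximal steps on $h$, even an exactly optimal method is known~\cite{UTDT}. No guarantee that depends on $\kappa$ alone can improve on this order~\cite{NY}.

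However, $\kappa$ records only the worst direction of $\A$. For \emph{quadratic} problems, the conjugate gradient method pays just $k$ extra iterations to ignore the $k$ largest eigenvalues~\cite{AL}. The proof uses polynomial approximation and does not extend to~\eqref{eq:P}. For general convex functions, $k$ bad directions can be handled by a cutting-plane method~\cite{Levin,Newman} that calls an accelerated method on the remaining variables. The cost of this nested scheme is governed by the \emph{product} of $k$ and the square root of the remaining condition number~\cite{GAG}; see~\cite{FG} for related work on saddle-point problems.

Three recent lines of work also go beyond the classical accelerated bounds. The dependence on the ambient dimension is studied in~\cite{AllDim}. Faster rates that come from a mismatch between two $\ell_p$ norms are obtained in~\cite{Loginov,MG}. For matrix games, \cite{KOS} reduces the number of products with an unknown matrix. That model is complementary to ours, in which $\A$ is given and $f$ is unknown.

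\subsection{Main Contributions}

For each integer $k\ge0$, define
\begin{equation}
\kappa_k:=\frac L\mu\;\min_{\Q}\;\max\big\{\norm{\A x}^2:\Q x=0,\ \norm x\le1\big\},
\qquad N:=\min_{k\ge0}\big(1+k+\sqrt{\kappa_k}\big), \label{eq:kappak}
\end{equation}
where $\Q$ ranges over the linear maps $\X\to\R^k$. Thus $\kappa=\kappa_0\ge\kappa_1\ge\cdots$ are the squared Gelfand numbers of $\A$, scaled by $L/\mu$. In Euclidean spaces $\kappa_k=L\sigma_{k+1}^2/\mu$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $\A$.

Our main result (Theorem~\ref{thm:main}) replaces the ratio in~\eqref{eq:ZZrate} by $1-\Omega(1/N)$ per gradient evaluation, with no further assumption on $f$, $h$ or the norms. In other words, the cost of cutting planes and the cost of acceleration \emph{add}. We always have $N\le1+\sqrt\kappa$, and $N$ can be as small as $\ln\kappa$ for operators of full rank in arbitrarily high dimension. In Euclidean spaces, Theorem~\ref{thm:lower} gives a matching lower bound for each individual $\A$. To our knowledge, the additive bound was not known for general problems of the form~\eqref{eq:P}.

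The method rests on a center obtained by averaging over slices. Fix $\Q:\X\to\R^k$ and $\beta\ge1$. For a closed, strongly concave function $W$ with positive maximum, let $\omega(\xi)$ and $v(\xi)$ be the maximum and the maximizer of $W$ on the slice $\{x:\Q x=\xi\}$. Set
\begin{equation}
Z(W):=\int\omega(\xi)_+^\beta\,d\xi,\qquad c(W):=\frac1{Z(W)}\int v(\xi)\,\omega(\xi)_+^\beta\,d\xi. \label{eq:center}
\end{equation}
Algorithm~\ref{alg:main} is an accelerated primal-dual averaging scheme built around this center. For $k=0$, the point $c^t$ is the solution of~\eqref{eq:GLO} at an average of past gradients, as in~\eqref{eq:ZZ}. For $k=\dim\X$, it is a weighted center of gravity.

\begin{algorithm}[t!]
\caption{Primal-Dual Method With Slice Averaging}\label{alg:main}
{\bf Input}: $x^0\in\dom h$ and $y^0\in\dom f^*$, the values $p(x^0)$ and $f^*(y^0)$, and $\Q$, $\beta$, $\alpha$\\
{\bf Initialize}: $\bar p_0:=p(x^0)$ and $\calY_0:=\{y^0\}$\\
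{\bf At iteration $t\in\{0,1,\ldots\}$}:
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item Let $W_t:=\bar p_t-\max_{y\in\calY_t}\calL(\cdot,y)$. Stop if $\max W_t=0$. Otherwise let $c^t:=c(W_t)$.
\item Compute $g^t:=\nabla f(u^t)$ and $f^*(g^t)=\ip{g^t}{u^t}-f(u^t)$, where $u^t:=\A((1-\alpha)x^t+\alpha c^t)$.
\item Let $v^t$ attain $m_t:=\min\{\calL(x,g^t)+(\alpha L/2)\norm{\A(x-c^t)}^2:\Q x=\Q c^t\}$.
\item If $m_t<\bar p_t$, set $(x^{t+1},\bar p_{t+1}):=(1-\alpha)(x^t,\bar p_t)+\alpha(v^t,m_t)$. Otherwise keep $(x^t,\bar p_t)$.
\item Set $\calY_{t+1}:=\calY_t\cup\{g^t\}$ and $y^{t+1}:=\sum_y\lambda_yy$, where $\lambda$ is a probability vector on $\calY_{t+1}$ that maximizes $\min_x\sum_y\lambda_y\calL(x,y)$.
\end{enumerate}
\end{algorithm}

The primal update is the usual one in accelerated methods, and its use with a full cutting-plane model follows Lan~\cite{Lan}. Centroids with strongly log-concave weights appear in convex body chasing~\cite{BKLLS}. The new ingredient is to integrate over $k$ coordinates while maximizing over all the others, together with the cut estimate for this center (Lemma~\ref{lem:cut}).

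Our bounds count oracle calls and say nothing about running time. Algorithm~\ref{alg:main} uses $h$ explicitly and evaluates a $k$-dimensional integral at each iteration. Section~\ref{sec:two} removes the explicit use of $h$ in Euclidean spaces. There each iteration calls exactly the two oracles of~\eqref{eq:ZZ}, once each, and $\sqrt{\kappa_k}$ becomes $\sqrt{(k+1)\kappa_k}$.

Our last contribution is independent of the others. Zhao and Zhu~\cite[Theorem~4.2]{ZZ} derived a local, conditional rate for logistic fictitious play (LFP). In Section~\ref{sec:LFP} we make this rate global and unconditional.

\medskip\noindent{\bf Notations.} We write $a_+:=\max\{a,0\}$, and use $\norm\cdot$ for a norm and for its dual. The integrals in~\eqref{eq:center} are taken over the affine hull of $\Q(\dom W)$, and so are volumes and interiors of subsets of $\R^k$. If this hull is a single point, it has unit mass.

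\section{Preliminaries}

We use two classical inequalities.
\begin{enumerate}[label=\roman*),itemsep=1pt]
\item (Pr\'ekopa--Leindler; see~\cite{BobL}.) If measurable $F_1,F_2,F_3\ge0$ satisfy $F_1(\xi)F_2(\xi')\le F_3(\frac{\xi+\xi'}2)^2$ for all $\xi,\xi'$, then $\int F_1\cdot\int F_2\le(\int F_3)^2$.
\item (Gr\"unbaum; see~\cite{LV}.) Under a log-concave probability density, each closed half-space that contains the mean has probability at least $1/e$.
\end{enumerate}

Throughout this section, $W:\X\to\R\cup\{-\infty\}$ is closed and $\mu$-strongly concave, with $D:=\max W>0$. Then $\omega$ is concave, and $\Omega:=\{\omega>0\}$ is a bounded convex set with nonempty interior. Strong concavity gives
\begin{equation}
\omega\Big(\frac{\xi+\xi'}2\Big)\ge\frac{\omega(\xi)+\omega(\xi')}2+\frac\mu8\norm{v(\xi)-v(\xi')}^2,\qquad\forall\,\xi,\xi'\in\Omega. \label{eq:mid}
\end{equation}
Hence $v$ is bounded on $\Omega$ and continuous in its interior, so $c:=c(W)$ is well defined. Let $\E$ denote expectation under the log-concave density $\omega_+^\beta/Z(W)$. Then $c=\E v$, the point $\Q c=\E\xi$ is interior to $\Omega$, and $W(c)\ge\E\omega>0$.

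The map $v$ is nonlinear, and $\norm{v-c}$ need not be small enough for our purposes. What saves the analysis is that each linear functional of $v$ has small variance. The proof follows the argument of Maurey~\cite{Maurey} and Bobkov and Ledoux~\cite{BobL}.

\begin{lemma}\label{lem:moments}
Let $\nu^2:=D/(\beta\mu)$. Then $\E\ip{b}{v-c}^2\le\nu^2\norm b^2$ for all $b\in\X^*$, and $\E[D-\omega]\le kD/\beta$.
\end{lemma}

\begin{proof}
Take $\xi,\xi'\in\Omega$ with midpoint $\bar\xi$, and let $r:=\norm{v(\xi)-v(\xi')}$. By~\eqref{eq:mid} and $\omega(\bar\xi)\le D$,
\[
\sqrt{\omega(\xi)\omega(\xi')}\le\omega(\bar\xi)-\mu r^2/8\le\omega(\bar\xi)\,e^{-\mu r^2/(8D)}.
\]
Put $\varphi:=\ip b{v-c}$, $F_1:=\omega_+^\beta e^{\varphi}$ and $F_2:=\omega_+^\beta e^{-\varphi}$. Then
\[
F_1(\xi)F_2(\xi')\le\omega(\bar\xi)^{2\beta}\exp\big(\norm br-r^2/(4\nu^2)\big)\le\omega(\bar\xi)^{2\beta}e^{\nu^2\norm b^2}.
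\]
The Pr\'ekopa--Leindler inequality gives $\E e^\varphi\cdot\E e^{-\varphi}\le e^{\nu^2\norm b^2}$. Replace $b$ by $\epsilon b$ and compare the terms of order $\epsilon^2$. Since $\varphi$ is bounded and $\E\varphi=0$, the first claim follows.

For the second claim, shrink $\Omega$ by a factor $\theta\in(0,1]$ toward a maximizer of $\omega$. By concavity,
\[
Z(W)\ge\theta^k\int_\Omega\big((1-\theta)D+\theta\omega\big)^\beta d\xi,
\]
with equality at $\theta=1$. The derivative of the right-hand side at $\theta=1$ is therefore nonnegative. This says that $\beta\,\E[(D-\omega)/\omega]\le k$, and it remains to use $\omega\le D$.
\end{proof}

The next lemma shows that lowering $W$ near $c$ \emph{on a single slice} reduces $Z$ by a constant factor.

\begin{lemma}\label{lem:cut}
Let $W'\le W$ be closed and strongly concave, with the same domain as $W$. Suppose that $\tau\in(0,1]$ and $M\ge0$ satisfy $\beta\tau\ge40\max\{1,k,M/\mu\}$, and that
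\begin{equation}
W'(x)\le(1-\tau)D+(M/2)\norm{x-c}^2\qquad\mbox{whenever }\ \Q x=\Q c. \label{eq:slice}
\end{equation}
Then $Z(W')\le(4/5)Z(W)$.
\end{lemma}

\begin{proof}
By increasing $M$, we may assume that $M=\mu\beta\tau/40\ge\mu$. The function
\[
\xi\mapsto\sup\{W'(x)-(M/2)\norm{x-c}^2:\Q x=\xi\}
\]
is concave and finite near $\Q c$, so it has a supergradient $a$ there. By~\eqref{eq:slice},
\[
W'(x)-(1-\tau)D-\ip a{\Q(x-c)}\le(M/2)\norm{x-c}^2,\qquad\forall\,x\in\X.
\]
The left-hand side is concave, and the right-hand side is convex and continuous. Hence some affine function $b_0+\ip b{x-c}$ lies between them, and necessarily $b_0\le-\norm b^2/(2M)$. Therefore
\begin{equation}
W'(x)\le(1-\tau)D-\frac{\norm b^2}{2M}+\ip b{x-c}+\ip a{\Q(x-c)},\qquad\forall\,x\in\X. \label{eq:affine}
\end{equation}
On the slice of $\xi\in\Omega$ we also have $W'(x)\le\omega(\xi)-(\mu/2)\norm{x-v(\xi)}^2$. Average this bound and~\eqref{eq:affine}, giving~\eqref{eq:affine} the weight $\lambda:=\mu/(3M)\le1/3$, and maximize over the slice. The maximization contributes at most $\lambda^2\norm b^2/(2(1-\lambda)\mu)\le\lambda\norm b^2/(4M)$. So the slice maximum $\omega'$ of $W'$ satisfies
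\begin{equation}
\omega'\le\omega+\lambda\Big[(D-\omega)-\tau D-\frac{\norm b^2}{4M}+\ip b{v-c}+\ip a{\xi-\E\xi}\Big]\qquad\mbox{on }\Omega. \label{eq:omega}
\end{equation}
Consider the event on which
\[
\ip a{\xi-\E\xi}\le0,\qquad D-\omega\le\tau D/2,\qquad\ip b{v-c}\le3\nu\norm b.
\]
By Gr\"unbaum's inequality, and by Lemma~\ref{lem:moments} together with the inequalities of Markov and Cantelli, its probability is at least $1/e-1/20-1/10>0.217$. We have
\[
3\nu\norm b-\norm b^2/(4M)\le9M\nu^2=9\tau D/40\qquad\mbox{and}\qquad\lambda\tau=40/(3\beta).
\]
Thus on this event~\eqref{eq:omega} gives $\omega'\le\omega-11D/(3\beta)\le(1-3/\beta)\omega$. Since $\omega'\le\omega$ everywhere,
\[
Z(W')\le\big(1-0.217(1-e^{-3})\big)Z(W)\le(4/5)Z(W).\qedhere
\]
\end{proof}

Lastly, we convert a decrease of $Z$ into a decrease of the maximum.

\begin{lemma}\label{lem:volume}
Let $W_t\le W_0$ be closed and $\mu$-strongly concave, with a common domain and with maxima $D_0\ge D_t>0$. Suppose that $Z(W_t)\le(4/5)^tZ(W_0)$, and that $W_t\ge(1-C)D_0$ on $K:=\{W_0>0\}$ for some $C\ge1$. Then
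\[
D_t\le2\,C^{k/(\beta+k)}\,(4/5)^{t/(\beta+k)}D_0.
\]
\end{lemma}

\begin{proof}
Let $x^\circ$ maximize $W_t$, and put $\theta:=D_t/(2CD_0)$. By concavity, $W_t\ge D_t-\theta CD_0=D_t/2$ on $(1-\theta)x^\circ+\theta K$. Hence
\[
(D_t/2)^\beta\theta^k\,\mathrm{vol}\,\Q(K)\le Z(W_t)\le(4/5)^tD_0^\beta\,\mathrm{vol}\,\Q(K),
\]
which rearranges to the claim.
\end{proof}

\section{Convergence Rate of Algorithm~\ref{alg:main}}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $k\ge0$ and let $\Q$ attain $\kappa_k$ in~\eqref{eq:kappak}. In Algorithm~\ref{alg:main}, choose
\[
\beta=80(k+1)+7\sqrt{\kappa_k}\qquad\mbox{and}\qquad\alpha=1/(2\beta).
\]
If the algorithm stops, its duality gap is zero. Until then,
\begin{equation}
\Delta(x^t,y^t)\le2\,(4+8\kappa)^{k/(\beta+k)}\,(4/5)^{t/(\beta+k)}\,\Delta_0. \label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
We first check that $D_t:=\max W_t$ bounds the duality gap. The point $x^+:=(1-\alpha)x^t+\alpha v^t$ satisfies $\A x^+-u^t=\alpha\A(v^t-c^t)$. Using the smoothness of $f$, the convexity of $\calL(\cdot,g^t)$ and $\calL(\cdot,g^t)\le p$, we get
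\[
p(x^+)\le\calL(x^+,g^t)+(L\alpha^2/2)\norm{\A(v^t-c^t)}^2\le(1-\alpha)p(x^t)+\alpha m_t.
\]
By induction, $p(x^t)\le\bar p_t$. By the minimax theorem, Step~5 and the concavity of $\calL(x,\cdot)$, we have $\min_x\calL(x,y^t)\ge\min_x\max_{y\in\calY_t}\calL(x,y)$. Therefore
\begin{equation}
0\le\Delta(x^t,y^t)\le D_t,\qquad D_0=\Delta_0. \label{eq:cert}
\end{equation}
Each $W_t$ is closed and $\mu$-strongly concave with domain $\dom h$, and $W_{t+1}\le W_t$.

Next we show that $Z(W_{t+1})\le(4/5)Z(W_t)$, by considering two cases.

If $m_t\le\bar p_t-D_t/2$, then $\bar p_{t+1}\le\bar p_t-\alpha D_t/2$. Hence $W_{t+1}\le(1-\alpha/2)W_t$, and
\[
Z(W_{t+1})\le e^{-\alpha\beta/2}Z(W_t)=e^{-1/4}Z(W_t)\le(4/5)Z(W_t).
\]

If $m_t>\bar p_t-D_t/2$, then every $x$ with $\Q x=\Q c^t$ satisfies
\[
W_{t+1}(x)\le\bar p_t-\calL(x,g^t)\le\bar p_t-m_t+\frac{\alpha L}2\norm{\A(x-c^t)}^2\le\frac{D_t}2+\frac{\alpha\mu\kappa_k}2\norm{x-c^t}^2.
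\]
This is~\eqref{eq:slice} with $\tau=1/2$ and $M/\mu=\kappa_k/(2\beta)$. Lemma~\ref{lem:cut} applies because $\beta\ge80(k+1)$ and $\beta^2\ge40\kappa_k$.

It remains to bound $W_t$ from below on $K:=\{W_0>0\}$. Since $W_0(x^0)\ge0$, strong concavity places both $x^0$ and $K$ within distance $\sqrt{2\Delta_0/\mu}$ of the maximizer of $W_0$. The function $\chi(u):=f(u)+f^*(y^0)-\ip{y^0}u$ is nonnegative with an $L$-Lipschitz gradient, so
\[
\chi(u+u')\le\chi(u+u')+\chi(u-u')\le2\chi(u)+L\norm{u'}^2.
\]
As $\chi(\A x^0)=W_0(x^0)\le\Delta_0$, this gives $\chi(\A x)\le(2+8\kappa)\Delta_0$ for $x\in K$. For such $x$ we also have $\calL(x,y^0)<p(x^0)\le p^*+\Delta_0$. Consequently,
\[
W_t(x)\ge p^*-p(x)=p^*-\calL(x,y^0)-\chi(\A x)\ge-(3+8\kappa)\Delta_0.
\]
Lemma~\ref{lem:volume} with $C=4+8\kappa$, together with~\eqref{eq:cert}, proves~\eqref{eq:main}.
\end{proof}

\begin{remark}
If $k$ attains $N$ in~\eqref{eq:kappak}, then $\beta+k\le81N$. Hence $\Delta(x^t,y^t)\le\varepsilon\Delta_0$ after at most
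\begin{equation}
\big\lceil365\,N\ln(2/\varepsilon)+5k\ln(4+8\kappa)\big\rceil\quad\mbox{iterations}, \label{eq:count}
\end{equation}
each with one gradient evaluation. We have not optimized the constants. The choice $k=0$ recovers the accelerated order. Here are three cases in which $N$ is much smaller.
\begin{enumerate}[label=\roman*),itemsep=1pt]
\item In Euclidean spaces, $\sigma_{k+1}^2\le\norm{\A}_F^2/(k+1)$. So $N=O(1+(L\norm\A_F^2/\mu)^{1/3})$, where $\norm\cdot_F$ is the Frobenius norm.
\item If $\sigma_i\le\sigma_1i^{-\gamma}$ with $\gamma>0$, then $N=O(1+\kappa^{1/(2+2\gamma)})$. By contrast, the product $(k+1)\sqrt{\kappa_k}$ of the nested scheme gains nothing over $\sqrt\kappa$ when $\sigma_i=\sigma_1i^{-\gamma}$ and $\gamma\le1$. If the singular values decay geometrically, then $N=O(\ln(2+\kappa))$.
\item If $\X=\ell_1^n$ and $\U$ is Euclidean, then $\kappa_k=O(\kappa\ln(1+n/k)/k)$ for every $\A$ and $1\le k\le n$, by a theorem of Carl and Pajor~\cite{CarlP}. So $N=O(1+(\kappa\ln(2n))^{1/3})$. This is a gain of the mismatched-norm type studied in~\cite{Loginov}.
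\end{enumerate}
\end{remark}

The quantity $N$ cannot be improved, even by a method designed for one particular operator.

\begin{theorem}\label{thm:lower}
Let $\X$ and $\U$ be Euclidean, and fix any $\A$, $L$ and $\mu$ with $\kappa\ge900$. Let $h=(\mu/2)\norm\cdot^2$. Consider a deterministic method that knows all these data, starts from $x^0=0$ and $y^0=\nabla f(0)$, makes $T\ge1$ gradient evaluations including this first one, and returns $\hat x$. Then there is a convex $f$ with an $L$-Lipschitz gradient for which $\Delta_0>0$ and
\[
p(\hat x)-p^*\ge(100\kappa)^{-1}\,100^{-62T/N}\,\Delta_0.
\]
\end{theorem}

The proof is in Appendix~\ref{app}. Since $\Delta(\hat x,y)\ge p(\hat x)-p^*$ for all $y$, the theorem and~\eqref{eq:count} show that the deterministic gradient complexity is $\Theta(N\ln(1/\varepsilon))$ for each such $\A$ and all $\varepsilon\le\kappa^{-2}$. The implied constants are absolute.

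\section{A Variant With One Call to Each Oracle}\label{sec:two}

In this section $\X$ and $\U$ are Euclidean, and $h$ is accessed only through~\eqref{eq:GLO}, which returns its minimizer and its optimal value. After rescaling we may assume that $L=\mu=1$, so that $\norm\A^2=\kappa$. For $z=(x,y)$, put
\[
H(z):=h(x)+f^*(y)\qquad\mbox{and}\qquad\J z:=(\A^*y,-\A x).
\]
Then $H$ is $1$-strongly convex, $\J$ is skew-adjoint, and $\Delta(z)=H(z)+H^*(-\J z)$. One gradient evaluation and one call to~\eqref{eq:GLO} together give $q=\nabla H^*(\theta)$ and $H(q)$ for any $\theta$.

Fix $k\le\mathrm{rank}\,\A$. Let $\Q z\in\R^{2k}$ list the coordinates of $x$ and $y$ along the top $k$ right and left singular vectors of $\A$. Then $\norm{\J z}^2\le\kappa_k\norm z^2$ whenever $\Q z=0$. From the queries $\theta^s$ and the answers $q^s$, we build the models
\begin{align*}
U_t(z)&:=\min\big\{H(q)-\ip{\J q}z:q\in\{z^0,q^1,\ldots,q^t\}\big\},\\
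H_t(z)&:=\max_{0\le s\le t}\big\{H(q^s)+\ip{\theta^s}{z-q^s}+\tfrac12\norm{z-q^s}^2\big\}\le H(z).
\end{align*}
The method is shown in Algorithm~\ref{alg:two}. The vector $\zeta^t$ in Step~2 exists by the optimality conditions for $v^t$, since both models are finite everywhere.

\begin{algorithm}[t!]
\caption{Slice Averaging With One Gradient and One GLO per Iteration}\label{alg:two}
{\bf Input}: $z^0=(x^0,y^0)\in\dom H$, the value $H(z^0)$, and $\Q$, $\beta$, $\alpha$\\
{\bf Initialize}: $\theta^0:=-\J z^0$ and $q^0:=\nabla H^*(\theta^0)$\\
{\bf At iteration $t\in\{0,1,\ldots\}$}:
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item Let $W_t:=U_t-H_t$. Stop if $\max W_t=0$. Otherwise let $c^t:=c(W_t)$.
\item Let $v^t$ maximize $W_t$ on $S_t:=\{z:\Q z=\Q c^t\}$. Choose $\zeta^t\in\partial H_t(v^t)$ such that $U_t(z)\le U_t(v^t)+\ip{\zeta^t}{z-v^t}$ for all $z\in S_t$.
\item Set $\theta^{t+1}:=(1-\alpha)\zeta^t-\alpha\J c^t$ and compute $q^{t+1}:=\nabla H^*(\theta^{t+1})$.
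\item Set $z^{t+1}:=\sum_q\lambda_qq$, where $\lambda$ is a probability vector on $\{z^0,q^1,\ldots,q^{t+1}\}$ that minimizes $\max_z\{\sum_q\lambda_q[H(q)-\ip{\J q}z]-H_{t+1}(z)\}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:two}
In Algorithm~\ref{alg:two}, choose $\alpha=\sqrt{n/(n+\kappa_k)}$ and $\beta=40\sqrt{n(n+\kappa_k)}$, where $n:=2k+1$. If the algorithm stops, its duality gap is zero. Until then,
\[
\Delta(z^t)\le2\,\big(28(1+\kappa)\big)^{2k/(\beta+2k)}\,(4/5)^{t/(\beta+2k)}\,\Delta_0.
\]
\end{theorem}

\begin{proof}
Let $D_t:=\max W_t$. The minimax theorem, the convexity of $H$ and $H_t\le H$ give $\Delta(z^t)\le D_t$. The functions $W_t$ are $1$-strongly concave and nonincreasing in $t$, and $W_0(z)=\Delta_0-\frac12\norm{z-q^0}^2$.

Fix $t$, and write $c,v,\zeta,q$ for $c^t,v^t,\zeta^t,q^{t+1}$. For $z\in S_t$, we have
\begin{align*}
W_{t+1}(z)&\le(1-\alpha)U_t(z)+\alpha\big[H(q)-\ip{\J q}z\big]-H(q)-\ip{\theta^{t+1}}{z-q}-\tfrac12\norm{z-q}^2\\
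&=(1-\alpha)\big[U_t(z)-H(q)-\ip\zeta{z-q}\big]+\alpha\ip{q-z}{\J(z-c)}-\tfrac12\norm{z-q}^2,
\end{align*}
where the equality uses the skew-adjointness of $\J$. By Step~2 and $H(q)\ge H_t(v)+\ip\zeta{q-v}$, the last bracket is at most $W_t(v)\le D_t$. Since $\Q(z-c)=0$, we obtain
\[
W_{t+1}(z)\le(1-\alpha)D_t+(\alpha^2\kappa_k/2)\norm{z-c}^2,\qquad\forall\,z\in S_t.
\]
We have $\beta\alpha=40n$ and $\alpha^2\kappa_k\le n$. So Lemma~\ref{lem:cut}, with $2k$ in place of $k$, gives $Z(W_{t+1})\le(4/5)Z(W_t)$.

We now bound $W_t$ from below on the ball $K$ with center $q^0$ and radius $R:=\sqrt{2\Delta_0}$. Let $z^*$ be the primal-dual solution, so that $\theta^*:=-\J z^*\in\partial H(z^*)$. Then $H(q)-\ip{\J q}{z^*}\ge H(z^*)$ for all $q$, and hence $W_t(z^*)\ge0$. The function $W_0$ is nonnegative at $z^*$, $z^0$, $c^t$ and $v^t$, so all these points lie in $K$.

We claim that $\norm{\theta^s-\theta^*}\le\rho:=2R(\sqrt\kappa+1/\alpha)$ for all $s$. This holds for $s=0$. Suppose that it holds for all $s\le t$. Strong convexity gives $\ip{\theta^s-\theta^*}{q^s-z^*}\ge\norm{q^s-z^*}^2$, and therefore
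\begin{equation}
\norm{q^s-z^*}\le\rho\qquad\mbox{and}\qquad\norm{(\theta^s-\theta^*)-(q^s-z^*)}\le\rho. \label{eq:firm}
\end{equation}
Since $\zeta^t$ is a convex combination of the vectors $\theta^s-q^s+v^t$, we get $\norm{\zeta^t-\theta^*}\le\rho+2R$. Thus
\[
\norm{\theta^{t+1}-\theta^*}\le(1-\alpha)(\rho+2R)+2\alpha R\sqrt\kappa\le\rho,
\]
which proves the claim.

Finally, $W_t$ is a minimum of quadratics with Hessian $-I$, indexed by pairs $(q,s)$. Each of them is nonnegative at $z^*$, and its gradient there is $-\J(q-z^*)-[(\theta^s-\theta^*)-(q^s-z^*)]$. By~\eqref{eq:firm} and $\norm{z^0-z^*}\le\rho$, this gradient has norm at most $(\sqrt\kappa+1)\rho$. Using $1/\alpha\le\sqrt{1+\kappa}$, we conclude that on $K$,
\[
W_t\ge-2R(\sqrt\kappa+1)\rho-2R^2\ge-\big(23(1+\kappa)+4\big)\Delta_0.
\]
Lemma~\ref{lem:volume} with $C=28(1+\kappa)$ completes the proof.
\end{proof}

\begin{remark}
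If $\sigma_i\le\sigma_1i^{-\gamma}$, the best $k$ gives $\beta=O(1+\kappa^{1/(1+2\gamma)})$. For $\gamma>1/2$, this beats the accelerated order in the number of calls to \emph{both} oracles. We do not know whether the factor $\sqrt n$ in front of $\sqrt{\kappa_k}$ is necessary when both oracles are counted.
\end{remark}

\section{Global Convergence Rate of LFP}\label{sec:LFP}

LFP is a sampled form of~\eqref{eq:ZZ} for a zero-sum game with payoff matrix $A\in\R^{m\times n}$. Here $h$ and $f^*$ are $\eta$ times the negative entropy on the two probability simplices, and $\kappa=\max_{j,i}A_{ji}^2/\eta^2$. Starting from pure strategies $x^0$ and $y^0$, the players draw actions $i\sim w^t:=\nabla h^*(-A^\top y^t)$ and $j\sim s^t:=\nabla f(Ax^t)$, independently given the past. They then update
\[
x^{t+1}=(1-\alpha_t)x^t+\alpha_te_i,\qquad y^{t+1}=(1-\alpha_t)y^t+\alpha_te_j,\qquad\alpha_t=2/(t+2).
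\]

The $O(1/t)$ bound of~\cite[Theorem~4.2]{ZZ} is conditional on the iterates staying near the equilibrium after an unspecified time. It also involves the local smoothness constants of the entropy, which can be exponential in $\sqrt\kappa$. Faizal, Ozdaglar and Wainwright~\cite{FOW} avoid these constants for related dynamics by dropping the entropy terms from $\Delta$, which leaves a bias. We keep those terms and control them with the add-one-half estimator of Krichevsky and Trofimov~\cite{KT}. The tail bound uses a recursion on moment generating functions, in the spirit of~\cite{HLPR}.

\begin{theorem}\label{thm:LFP}
For all $t\ge0$, we have $\E\,\Delta(x^t,y^t)\le4\eta(m+n+8\kappa)/(t+1)$. Moreover, for each $t\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Delta(x^t,y^t)\le\frac{4\eta\,[\,m+n+8\kappa+(1+4\kappa)\ln(1/\delta)\,]}{t+1}.
\]
\end{theorem}

\begin{proof}
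By rescaling $A$, assume that $\eta=1$. Write $\Delta_t:=\Delta(x^t,y^t)$, and drop the index $t$ from $x,y,w,s$ and $\alpha$. Define a probability vector $\hat x$ by
\[
\hat x_l:=\frac{(1-\alpha)x_l+\alpha/2}{1-\alpha+n\alpha/2},\qquad l=1,\ldots,n,
\]
and define $\hat y$ in the same way. With $a:=(1-\alpha)x_i$,
\[
h(x^{t+1})=(1-\alpha)h(x)+(1-\alpha)\ln(1-\alpha)+\int_a^{a+\alpha}(1+\ln r)\,dr.
\]
By concavity, the integral is at most $\alpha+\alpha\ln(a+\alpha/2)$. Applying $\ln(1+r)\le r$ twice gives
\begin{equation}
h(x^{t+1})\le(1-\alpha)h(x)+\alpha\ln\hat x_i+n\alpha^2/2, \label{eq:KT}
\end{equation}
and the analogous bound holds for $f^*(y^{t+1})$. Since $f$ and $h^*$ are $1$-smooth with respect to $\norm\cdot_\infty$,
\begin{align*}
f(Ax^{t+1})&\le f(Ax)+\alpha\ip s{A(e_i-x)}+2\kappa\alpha^2,\\
h^*(-A^\top y^{t+1})&\le h^*(-A^\top y)-\alpha\ip{e_j-y}{Aw}+2\kappa\alpha^2.
\end{align*}
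Add the four bounds, and use $f(Ax)=(Ax)_j-\ln s_j$ and $h^*(-A^\top y)=-(A^\top y)_i-\ln w_i$. With $B:=(m+n)/2+4\kappa$, the result is
\begin{equation}
\Delta_{t+1}\le(1-\alpha)\Delta_t+\alpha(\ell+\xi)+B\alpha^2, \label{eq:LFPrec}
\end{equation}
where
\[
\ell:=\ln\frac{\hat x_i\hat y_j}{w_is_j},\qquad\xi:=\ip{s-y}{A(e_i-w)}-\ip{e_j-s}{A(w-x)}.
\]

Let $\E_t$ denote expectation given the past. Then $\E_te^\ell=1$. Also, $\Delta_t=\mathrm{KL}(x\Vert w)+\mathrm{KL}(y\Vert s)$. So Hoeffding's lemma and Pinsker's inequality give, for all real $\lambda$,
\[
\ln\E_te^{\lambda\xi}\le(\lambda^2\kappa/2)\big(\norm{s-y}_1^2+\norm{w-x}_1^2\big)\le\lambda^2\kappa\Delta_t.
\]
Put $\gamma:=1/(4+16\kappa)$. Since $4\gamma\le1$, the inequalities of Cauchy--Schwarz and Jensen yield
\[
\E_te^{2\gamma(\ell+\xi)}\le\big(\E_te^{4\gamma\ell}\big)^{1/2}\big(\E_te^{4\gamma\xi}\big)^{1/2}\le e^{8\gamma^2\kappa\Delta_t}\le e^{\gamma\Delta_t/2}.
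\]
Multiply~\eqref{eq:LFPrec} by $\gamma(t+2)$ and exponentiate. By Jensen's inequality, $M_t:=\ln\E e^{\gamma(t+1)\Delta_t}$ satisfies
\[
M_{t+1}\le\frac{t+1/2}{t+1}\,M_t+\frac{4\gamma B}{t+2}.
\]
We have $\Delta_0\le\ln(mn)+2\sqrt\kappa\le8B$, so by induction $M_t\le8\gamma B$ for all $t$. The two claims now follow from the inequalities of Jensen and Markov, respectively.
\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app}

The construction combines the nested boxes of Nemirovski and Yudin~\cite{NY} with local smoothing, as in Guzm\'an and Nemirovski~\cite{GN}.

\medskip\noindent{\bf Reduction.} Let $d\ge1$ be the largest integer with $\kappa_{d-1}\ge900d^2$. Then
\[
N\le1+d+\sqrt{\kappa_d}\le31(d+1)\le62d.
\]
Put $\Lambda:=900d^2$, and let $\phi:\R^d\to\R$ be convex with a $\Lambda$-Lipschitz gradient. Use the singular vectors of $\A$ as coordinates, and set $f(u):=\mu\,\phi(u_1/\sigma_1,\ldots,u_d/\sigma_d)$. Then $\nabla f$ is $L$-Lipschitz, and
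\[
p(x)/\mu=\phi(x_1,\ldots,x_d)+\tfrac12\norm x^2.
\]
So we may take $\mu=1$ and work in $\R^d$ with queries to $\phi$. Let $I:=\lceil T/d\rceil$, and pad the number of queries to $Id$.

\medskip\noindent{\bf The function.} Put $\gamma:=\Lambda/(\Lambda+1)$ and $r_j:=10^{-j}$. For $0\le j\le I$, the adversary will choose signs $\epsilon_j\in\{\pm1\}^d$ and offsets $\tau_j\in\{0,\ldots,d\}^d$. Starting from $o_0=0$ and $b_0=0$, define
\begin{gather*}
o_{j+1}:=o_j-r_j\epsilon_j,\qquad b_{j+1}:=b_j-\gamma\ip{o_j}{o_{j+1}-o_j}+\tfrac52dr_j^2,\\
\psi_{j,i}(z):=b_j-\gamma\ip{o_j}{z-o_j}+10dr_j\Big(|z_i-o_{j+1,i}|-\frac{\tau_{j,i}r_j}{4d}\Big).
\end{gather*}
Let $\psi_j:=\max_i\psi_{j,i}$ and $\psi:=\max_j\psi_j$. We take $\phi$ to be the Moreau envelope
\[
\phi(x):={\min}_z\;\psi(z)+(\Lambda/2)\norm{x-z}^2.
\]
We call $j$ a \emph{phase}, and say that it is active at $z$ if $\psi_j(z)=\psi(z)$.

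Fix $z$ and $j<I$, and write $\varrho:=\norm{z-o_{j+1}}_\infty$. The term in parentheses, maximized over $i$, lies in $[\varrho-r_j/4,\varrho]$ for phase $j$ and in $[-r_j/40,\varrho+r_j/10]$ for phase $j+1$. The affine part of $\psi_{j+1}$ minus that of $\psi_j$ is $\frac52dr_j^2+\gamma r_j\ip{\epsilon_j}{z-o_{j+1}}$. Hence
\begin{equation}
2.4\,r_j-11\varrho\le\frac{\psi_{j+1}(z)-\psi_j(z)}{dr_j}\le5.1\,r_j-8\varrho. \label{eq:boxes}
\end{equation}
Thus $\varrho\le r_j/5$ implies $\psi_{j+1}(z)>\psi_j(z)$. Conversely, $\psi_{j+1}(z)\ge\psi_j(z)$ implies $\varrho<2r_j/3$, and hence $\norm{z-o_j}_\infty\le r_{j-1}/5$ if $j\ge1$. By induction,
\begin{equation}
\psi_{j+1}(z)\ge\psi_j(z)\quad\Longrightarrow\quad\psi_j(z)>\psi_{j-1}(z)>\cdots>\psi_0(z). \label{eq:unimodal}
\end{equation}

\medskip\noindent{\bf The adversary.} Let $x$ be query number $jd+s$, where $1\le s\le d$, and put $\tilde z:=x+\gamma o_j/\Lambda$. Among the coordinates not yet used in phase $j$, choose $i$ to maximize $|\tilde z_i-o_{j,i}|$. Let $\epsilon_{j,i}$ be the sign of $\tilde z_i-o_{j,i}$, with either sign for zero, and let $\tau_{j,i}:=s$. This fixes $\psi_{j,i}$. The adversary answers with the Moreau envelope of the maximum of all terms fixed so far.

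We check that this answer agrees with the final $\phi$. Let $\hat z$ attain the minimum in $\phi(x)$, so that $\nabla\phi(x)=\Lambda(x-\hat z)\in\partial\psi(\hat z)$. It suffices to show that only terms fixed so far are active at $\hat z$. This is clear if all active phases are smaller than $j$.

Otherwise, by~\eqref{eq:unimodal}, all active phases are at least $j-1$. Each subgradient of a term in such a phase is within $110dr_j$ of $-\gamma o_j$ in the norm $\norm\cdot_\infty$. Therefore
\[
\norm{\hat z-\tilde z}_\infty\le110dr_j/\Lambda<r_j/(8d).
\]
For each coordinate $i'$ used later in phase $j$, we have $\tau_{j,i'}\ge\tau_{j,i}+1$ and
\[
|\tilde z_i-o_{j+1,i}|=|\tilde z_i-o_{j,i}|+r_j\ge|\tilde z_{i'}-o_{j+1,i'}|.
\]
It follows that $\psi_{j,i'}(\hat z)<\psi_{j,i}(\hat z)$. Moreover, $\norm{\hat z-o_{j+1}}_\infty>7r_j/8$, so $\psi_{j+1}(\hat z)<\psi_j(\hat z)$ by~\eqref{eq:boxes}. By~\eqref{eq:unimodal}, no later phase is active. The answer is therefore consistent.

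\medskip\noindent{\bf The error.} Once the method returns $\hat x$, set $\tau_I:=0$ and let $\epsilon_{I,i}$ be the sign of $\hat x_i-\gamma o_{I,i}$. By~\eqref{eq:boxes} and~\eqref{eq:unimodal}, phase $I$ is active at $z^*:=o_{I+1}$. Since $\norm{\gamma r_I\epsilon_I}_1\le10dr_I$, we have $-\gamma z^*\in\partial\psi(z^*)$. It follows that $x^*:=\gamma z^*\ne0$ satisfies $\nabla\phi(x^*)=-x^*$, so $x^*$ minimizes $p$ and $\Delta_0>0$. By the choice of $\epsilon_I$,
\[
p(\hat x)-p^*\ge\tfrac12\norm{\hat x-x^*}^2\ge\tfrac12\gamma^2dr_I^2\ge(d/4)\,100^{-I}.
\]
The first answer comes from a single $10d$-Lipschitz term, so $\Delta_0=\frac12\norm{\nabla\phi(0)}^2\le50d^2$. The theorem follows from $200d\le\kappa$ and $I\le1+62T/N$. \qed

\end{document}
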